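# Autocorrelation of block slice samplers for log-concave posteriors with arbitrary linear inequality and shape constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Block slice samplers reduce Bayesian generalized linear mixed models (GLMMs) and generalized additive models (GAMs) with shape constraints to repeated truncated normal draws. They are uniformly ergodic, but the known minorization constants say little about Monte Carlo error. We bound their autocorrelation for every log-concave posterior, and hence for every design and every convex constraint set when the variance components are fixed.

Suppose each slice factor is monotone, with slope varying by at most a constant factor. Then, up to logarithms, the largest integrated autocorrelation time among functions of bounded kurtosis lies between $\alpha$ and $(1+\alpha)^2$. Here $\alpha$ is the top eigenvalue of an explicit matrix built from the slopes and the posterior covariance.

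We then center the factors at a pilot fit lying within a bounded number of posterior standard deviations of each linear predictor's mean. For logistic and Poisson regression with $d$ coefficients and bounded linear predictors, the centered sampler has autocorrelation time $O(\log^8 2d)$ for functions of bounded kurtosis. This holds uniformly in the sample size, design, responses, Gaussian prior and further convex constraints.

Our upper bounds are weak Poincaré inequalities and assume exact truncated normal draws. With unknown variance components they hold relative to the exact two-block Gibbs sampler.

## 1. Introduction

Monotone baseline odds, convex dose responses and sign restrictions all confine regression coefficients to a convex set. Ren, Morris and Barnett (2022) fit such models with one uniform auxiliary variable per observation, so that the coefficients are conditionally truncated normal. The construction goes back to Edwards and Sokal (1988) and Damien, Wakefield and Walker (1999), and Ghosal and Ghosh (2022) applied it to constrained regression. Building on Mira and Tierney (2002), Ren et al. prove uniform ergodicity and deduce a Markov chain central limit theorem (CLT). To use this CLT one needs the size of its variance, in terms of the sample size $N$, the dimension $d$ and the constraints.

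Quantitative results on slice sampling mostly concern a single auxiliary variable (Roberts and Rosenthal, 1999; Natarovskii, Rudolf and Sprungk, 2021; Rudolf and Schär, 2024). Lee and Zhang (2024) and Ascolani and Zanella (2025) analyze other data augmentation schemes for binary regression. Their bounds compare the design with the prior covariance, and so grow with $N$ under a fixed prior. For orthant constraints, Wang, Chen and Chewi (2026) analyze Langevin dynamics when $N$ dominates the product of the numbers of interior and boundary coordinates of the mode.

Shape constraints are difficult because almost all of them can be active at once, as happens when a monotone effect is flat. The posterior is then neither smooth nor nearly Gaussian. We assume only that it is log-concave, and prove three results.

1. For monotone Lipschitz factors, the autocorrelation time of any function with bounded kurtosis is at most $(1+\alpha)^2$ times logarithms (Theorem 1). The constraints enter only through the posterior covariance.
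2. For factors with slopes bounded below, the same matrix gives a lower bound (Theorem 2). For the logistic or Poisson sampler of Ren et al., the two bounds agree at order $N/d$ up to logarithms, provided the linear predictors are bounded and have posterior variances of order $d/N$.
3. Centering the factors at an accurate pilot fit keeps the truncated normal update. If the curvature of each likelihood term varies by a bounded factor over the constraint set, the autocorrelation time becomes polylogarithmic in $d$ and free of $N$ (Theorem 3).

The proof reveals the slice gradually, as in the localization schemes of Chen and Eldan (2022), and averages along the way, as in Montanari (2008). It splits a function into a smoothed part and a remainder, as do Andrieu and Power (2026). Their Fisher information bound is unavailable for the discontinuous noise that arises here. We use duality and Bochner's formula instead (compare Barthe and Klartag, 2020; Kook and Vempala, 2026).

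The main new tool is a dimension-free trace inequality for conditional densities (Lemma 1). Its proof inserts a Bonnesen-type refinement of the Prékopa–Leindler inequality (Dancs and Uhrin, 1980) into the argument of Bobkov and Ledoux (2000). Stochastic localization (Eldan, 2013) then removes the need for strong log-concavity.

## 2. Methods

### 2.1 Constrained posterior

Let the design matrix $M$ have nonzero rows $m_1^\top,\dots,m_N^\top$, including any spline columns. Let $K\subseteq\mathbb R^d$ be closed and convex with nonempty interior. Given the variance components, the posterior is

$$
\pi(\eta)\propto \mathbb I(\eta\in K)\exp\Big\{y^\top M\eta-\sum_{i=1}^N\xi(m_i^\top\eta)-\tfrac12(\eta-\eta_0)^\top\Lambda(\eta-\eta_0)\Big\},\tag{1}
$$

where $\Lambda$ is positive definite and $\xi$ is smooth and convex. Logistic regression, including the proportional odds model for current status data, has $\xi(v)=\log(1+e^v)$. Poisson regression has $\xi(v)=e^v$.

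We write $X$ for a draw from $\pi$ and $\Sigma$ for its covariance. The letters $C$ and $c$ denote positive universal constants whose values may change.

### 2.2 Block slice samplers

Fix nonzero vectors $m_j$ and continuous monotone *factors* $\varphi_j$, for $j=1,\dots,J$. One iteration from $\eta$ draws independent $\omega_j\sim\mathrm U(0,e^{-\varphi_j(m_j^\top\eta)})$. It then draws the new state exactly from the density proportional to

$$
\pi(\eta)\prod_{j=1}^J e^{\varphi_j(m_j^\top\eta)}\,\mathbb I\{\omega_j\le e^{-\varphi_j(m_j^\top\eta)}\}.
$$

At stationarity, $T_j=-\log\omega_j=\varphi_j(m_j^\top X)+E_j$, where the $E_j$ are independent standard exponentials. The transition operator $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Its Dirichlet form is

$$
\mathcal E(f)=\langle f,(I-P)f\rangle=\mathbb E\operatorname{Var}\{f(X)\mid T\}=\min_g\mathbb E\{f(X)-g(T)\}^2.\tag{2}
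$$

#### 2.2.1 The uncentered sampler

Ren et al. take $J=N$ and $\varphi_i=\xi$. These factors are monotone for logistic and Poisson regression.

#### 2.2.2 The centered sampler

Choose pilot values $\hat v_i$ for the linear predictors. Use two factors for each observation:

$$
\varphi_i^{\pm}(v)=\{\xi(v)-\xi(\hat v_i)-\xi'(\hat v_i)(v-\hat v_i)\}\,\mathbb I\{\pm(v-\hat v_i)>0\}.
$$

The coefficient update is

$$
\eta\mid\omega\sim \mathrm N\big(\eta_0+\Lambda^{-1}M^\top\{y-\xi'(\hat v)\},\ \Lambda^{-1}\big)
\quad\text{restricted to } K\cap\{v^-\le M\eta\le v^+\}.
$$

The endpoints solve the scalar equations $\varphi_i^\pm(v_i^\pm)=-\log\omega_i^\pm$, and are infinite if there is no solution. The stationary law is exactly (1) for every pilot. Subtracting a Taylor polynomial from each factor is familiar from factorized Metropolis algorithms (Cornish et al., 2019).

### 2.3 Slopes and the covariance index

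Let $b_1,\dots,b_J\ge0$. We say that the factors have *slopes at most $b$ with error $\delta$* if there are continuous monotone functions $\tilde\varphi_j$ such that

$$
|\tilde\varphi_j(v)-\tilde\varphi_j(v')|\le b_j|v-v'|\ \text{ for all }v,v',\qquad
\mathbb E\min\Big\{1,\sum_j|\varphi_j-\tilde\varphi_j|(m_j^\top X)\Big\}\le\delta .
$$

*Slopes at least $b$* means the same with the first inequality reversed.

Let $s_j^2=m_j^\top\Sigma m_j$, and define

$$
\Gamma=\sum_j\frac{b_j}{s_j}m_jm_j^\top,\qquad 
\alpha=\lambda_{\max}(\Sigma\Gamma),\qquad 
\bar\alpha=\frac{\operatorname{tr}(\Sigma\Gamma)}d=\frac1d\sum_jb_js_j .
$$

Both indices are invariant under invertible linear reparameterization, and $\bar\alpha\le\alpha$.

## 3. Convergence rates and Markov chain central limit theorem

For $\Theta\ge1$, write $\mathrm W(\Theta,\epsilon)$ for the weak Poincaré inequality (Andrieu et al., 2022)

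$$
\operatorname{Var}_\pi f\le\Theta\,\mathcal E(f)+\epsilon\qquad\text{for all measurable } f:\mathbb R^d\to[0,1].
$$

Throughout, $0<\epsilon\le1/2$. The first two theorems hold for any log-concave probability density $\pi$ on $\mathbb R^d$.

**Theorem 1.** *Suppose the factors have slopes at most $b$ with error $\delta$. Then every measurable $f:\mathbb R^d\to[0,1]$ satisfies*

$$
\operatorname{Var}_\pi f\le C(1+\alpha)^2\ell^6\{\mathcal E(f)+\delta\}+\epsilon,\qquad \ell=\log\{2d(1+\alpha)/\epsilon\}.
$$

**Theorem 2.** *Suppose the factors have slopes at least $b\ne0$ with error $\delta$. Then some affine function clipped to $[0,1]$, call it $f$, satisfies $\operatorname{Var}_\pi f\ge c$ and*

$$
\mathcal E(f)\le C\min\Big(\frac{\ell_0}{\alpha},\frac{\ell_0^2}{\bar\alpha^2}\Big)+\delta,\qquad \ell_0=\log(2+d\alpha).
$$

Over the bulk of the posterior, the centered factors have slopes roughly proportional to $s_i$. This cancels the denominators in $\Gamma$, however much the constraints reduce the $s_i$.

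**Theorem 3.** *Consider the centered sampler for (1), and suppose $|\hat v_i-\mathbb E\,m_i^\top X|\le Ds_i$ for all $i$.*

*(a) Suppose $\xi''\le\beta_i$ on an interval containing $\hat v_i$ and $\{m_i^\top\eta:\eta\in K\}$. Put $\kappa=\lambda_{\max}(\Sigma\sum_i\beta_im_im_i^\top)$. Then $\mathrm W(\Theta,\epsilon)$ holds with*

$$
\Theta=C(1+\kappa)^2\big[D+\log\{2d(1+\kappa)/\epsilon\}\big]^8 .
$$

*If also $\xi''\ge\beta_i/\varrho$ on these intervals, then $\kappa\le\varrho$.*

*(b) Suppose instead that $\xi''>0$ and $|\xi'''|\le\xi''$, as in logistic and Poisson regression. Put $\ell=D+\log(2Nd/\epsilon)$. If $\max_is_i\le1/\ell$, then $\mathrm W(C\ell^8,\epsilon)$ holds.*

Part (a) always applies to logistic regression, with $\beta_i=1/4$. Part (b) needs no bound on the linear predictors themselves. A single posterior draw, used as the pilot, gives $D\le C\log(2N/\epsilon)$ with probability at least $1-\epsilon$.

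### 3.1 Posterior inference: Monte Carlo error and variance components

For nonconstant $f$, let $\operatorname{IACT}(f)$ be the asymptotic variance of its stationary ergodic average divided by $\operatorname{Var}_\pi f$. Let $\operatorname{kurt}(f)=\mathbb E(f-\mathbb Ef)^4/(\operatorname{Var}_\pi f)^2$.

The spectral theorem and Jensen's inequality give $\operatorname{IACT}(f)\ge\operatorname{Var}_\pi f/\mathcal E(f)$. Theorem 2 therefore bounds an autocorrelation time from below. The other two theorems give upper bounds as follows.

**Corollary 1.** *Let $f$ have a finite fourth moment. Under Theorem 1 with $\delta=0$, the stationary chain satisfies the CLT for $f$, and*

$$
\operatorname{IACT}(f)\le C(1+\alpha)^2\log^6\{2d(1+\alpha)\operatorname{kurt}(f)\}.
$$

*Under Theorem 3(a) it also satisfies the CLT, and*

$$
\operatorname{IACT}(f)\le C(1+\kappa)^2\big[D+\log\{2d(1+\kappa)\operatorname{kurt}(f)\}\big]^8 .
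$$

*Whenever $\mathrm W(\Theta,\epsilon)$ holds and the initial density relative to $\pi$ is at most $H$, the $\chi^2$ divergence after $n$ steps is at most $H^2(e^{-n/\Theta}+\epsilon)$.*

Coefficients and values of fitted spline curves are linear in $X$, so their kurtosis is universally bounded. An indicator with probability $p$ has kurtosis at most $1/\{p(1-p)\}$. This covers the posterior exceedance probability of any fixed joint band.

Now let the variance components $\tau$ be unknown. Update $\tau\mid\eta$, then $\omega\mid\eta,\tau$, then $\eta\mid\omega,\tau$. The pilot may depend on $\tau$.

**Corollary 2.** *Suppose the sampler for $\pi(\cdot\mid\tau)$ satisfies $\mathrm W(\Theta,\epsilon)$ for all $\tau$ outside a set of posterior probability $\epsilon$. Suppose the exact Gibbs sampler alternating $\tau\mid\eta$ and $\eta\mid\tau$ has spectral gap $\gamma>0$. Then the full slice sampler satisfies $\mathrm W(\Theta/\gamma,2\epsilon/\gamma)$.*

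## 4. Illustrative examples

**Bounded predictors.** Take logistic or Poisson regression. Suppose that $K$ enforces $|m_i^\top\eta|\le B$, along with any other convex constraints, and that $|\hat v_i|\le B$. Then $\kappa\le e^{2B}$, so the centered sampler has

$$
\operatorname{IACT}(f)\le C_B\big[D+\log\{2d\operatorname{kurt}(f)\}\big]^8
$$

for every $N$, $M$, $y$ and Gaussian prior.

The uncentered sampler has slopes between two positive constants depending on $B$, with $\delta=0$. Moreover $\lambda_{\max}(\Sigma M^\top M)\le C_B$, so the average of the $s_i^2$ is at most $C_Bd/N$. If $\min_is_i^2\ge\rho^2d/N$, then

$$
\alpha\le C_B\rho^{-1}\sqrt{N/d},\qquad \bar\alpha\ge c_B\rho\sqrt{N/d}.
$$

For fixed $B$ and $\rho$ and for $N\ge d$, its worst autocorrelation time over functions of bounded kurtosis is therefore $N/d$, up to logarithms.

**A flat monotone effect.** Take $d$ time bins, each with $k=N/d$ binary responses of which half are successes. Give the log odds a standard normal prior restricted to $\eta_1\le\dots\le\eta_d$. All $d-1$ constraints are active at the mode.

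The posterior is the law of the order statistics of $d$ independent draws from the density proportional to $e^{-v^2/2}\cosh(v/2)^{-k}$. This log-concave density has maximum of order $\sqrt k$, so its variance and Poincaré constant are of order $1/k$. Poincaré inequalities tensorize and sorting is 1-Lipschitz, so $\lambda_{\max}(\Sigma)\le C/k$. Thus $\kappa\le C$, and the centered sampler satisfies the same polylogarithmic bound for all $k$ and $d$.

Sorting preserves the sum, so also $\lambda_{\max}(\Sigma)\ge c/k$. If $k\ge C\log^2N$, the uncentered factors have slopes at least $\xi'(-1)$ with error $\delta\le Cde^{-c\sqrt k}\le1/N$. Their index satisfies $\alpha\ge ck\lambda_{\max}(\Sigma)^{1/2}\ge c\sqrt k$. Some clipped contrast then has autocorrelation time at least $c\sqrt{N/d}/\log N$ under the uncentered sampler.

## 5. Discussion

When each slope varies by a bounded factor, the posterior covariance determines the worst autocorrelation time to within a square and logarithms, whatever the constraints. Centering changes only the mean and the truncation limits of the normal update. In the examples above it replaces polynomial autocorrelation times by polylogarithmic ones.

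The results have three limitations.

- They are weak Poincaré inequalities. We do not prove a spectral gap of the same order, or fast mixing from an arbitrary start.
- Theorems 1 and 2 need not match when $\bar\alpha$ is much smaller than $\alpha$.
- We count iterations with exact truncated normal draws. Inexact inner updates need a further comparison, such as that of Power et al. (2024).

The logarithmic powers are not optimized. Replacing (F4) below by the dimension-free bound presented by Bizeul, Klartag and Lehec (2026) lowers the exponents 6 and 8 to 4 and 6.

## Proofs

We use the following facts. For (F1)–(F3), see Brascamp and Lieb (1976) and Brazitikos et al. (2014).

**(F1)** The Prékopa–Leindler inequality says that if $h((1-\lambda)x+\lambda x')\ge f(x)^{1-\lambda}g(x')^\lambda$ for all $x,x'$, then $\int h\ge(\int f)^{1-\lambda}(\int g)^\lambda$. In particular, marginals of log-concave functions are log-concave. Also, a density whose product with $e^{x^\top Hx/2}$ is log-concave, where $H\succ0$, has covariance at most $H^{-1}$.

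**(F2)** A real log-concave $Z$ with standard deviation $s$ has maximal density between $c/s$ and $C/s$, and $\Pr(|Z-\mathbb EZ|>Rs)\le Ce^{-cR}$. Hence clipping $Z$ at a fixed multiple of $s$ about its mean and rescaling gives a $[0,1]$-valued function with variance at least $c$. This function is $(1/s)$-Lipschitz in $Z$. We call it the *clipped version* of $Z$.

**(F3)** A nonincreasing log-concave function $H$ on $[0,\infty)$ satisfies $H(0+)^2\int u^2H(u)\,du\le2(\int H)^3$.

**(F4)** A log-concave law on $\mathbb R^d$ with covariance $A$ satisfies $\operatorname{Var}h\le C\log(2d)\|A\|\,\mathbb E|\nabla h|^2$ (Klartag, 2023).

### A trace inequality

**Lemma 1.** *Let $(X,T)$ have a lower semicontinuous density $q(x,t)$ such that $q(x,t)e^{|x|^2/2}$ is log-concave. Let $Z=a^\top X$ with $a\ne0$, and let $\sigma^2=\mathbb E\operatorname{Var}(Z\mid T)$. Suppose $k\ge0$ and $\int k(z,t)\,dz\le1$ for every $t$. Then for all $\psi\in C_c^\infty(\mathbb R^d)$,*

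$$
\mathbb E\{k(Z,T)\psi(X)^2\}\le\frac C\sigma\,\mathbb E\{\psi(X)^2+|\nabla\psi(X)|^2\}.
$$

**Proof.** For $p(x,t)\ge0$, let $\bar p(z,t)$ be its integral over the hyperplane $\{a^\top x=z\}$, divided by $|a|$. Put

$$
I_p(t)=\int\bar p(z,t)\,dz,\qquad S_p(t)=\sup_z\bar p(z,t),\qquad \mathcal S_p=\int S_p(t)\,dt .
$$

*Step 1: $\mathcal S_q\le C/\sigma$.* The set $\{(z,t,y):\bar q(z,t)>e^{-y}\}$ is open and convex. The length $L(t,y)$ of its $z$-section is therefore positive and concave on its projection. By (F1),

$$
H(u)=\iint e^{-y}\,\mathbb I\{L(t,y)>u\}\,dt\,dy
$$

is log-concave. It has $H(0+)=\mathcal S_q$ and $\int H=1$. Hence $\mathcal S_q$ is finite, and (F3) gives $\iint L^3e^{-y}\le6/\mathcal S_q^2$.

For each $t$, Hölder's inequality gives $I_q^3/S_q^2\le\int L^3e^{-y}dy$. By (F2), $\operatorname{Var}(Z\mid T=t)\le C(I_q/S_q)^2$. Integrating against $I_q$ gives $\sigma^2\le C/\mathcal S_q^2$.

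*Step 2: change of measure.* Let $w$ be smooth and constant outside a compact set, with $\mathbb Ee^{w(X)}=1$. Put $p=qe^w$ and $\mathcal I=\mathbb E(e^w|\nabla w|^2)$. We claim that

$$
\mathcal S_p\le(6+2\mathcal I)\,\mathcal S_q.\tag{3}
$$

For $0<\lambda<1$, define

$$
w_\lambda(x)=\sup_{x'}\Big\{w(x')-\frac{|x-x'|^2}{2\lambda}\Big\},\qquad h=q\,e^{(1-\lambda)w_\lambda}.
$$

As $\lambda\downarrow0$, we have $w_\lambda\le w+\lambda|\nabla w|^2/2+O(\lambda^2)$ uniformly. Since $\mathbb E(we^w)\ge0$,

$$
\textstyle\iint h\le1+\lambda\mathcal I/2+O(\lambda^2).\tag{4}
$$

Write $x_\lambda=(1-\lambda)x_0+\lambda x_1$, and define $t_\lambda$ likewise. The hypothesis on $q$ gains a factor $e^{\lambda(1-\lambda)|x_0-x_1|^2/2}$ over log-concavity. Also $w_\lambda(x_\lambda)\ge w(x_0)-\lambda|x_0-x_1|^2/2$. Therefore

$$
h(x_\lambda,t_\lambda)\ge p(x_0,t_0)^{1-\lambda}q(x_1,t_1)^\lambda .
$$

By (F1) on hyperplanes, $\bar h,\bar p,\bar q$ satisfy the same inequality.

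Fix $t_0,t_1$ at which $I_q>0$, and let $0<u<1$. The $\lambda$-combination of the nonempty sets $\{\bar p(\cdot,t_0)>uS_p(t_0)\}$ and $\{\bar q(\cdot,t_1)>uS_q(t_1)\}$ lies in

$$
\{\bar h(\cdot,t_\lambda)>uS_p(t_0)^{1-\lambda}S_q(t_1)^\lambda\}.
$$

Apply the one-dimensional Brunn–Minkowski inequality and integrate over $u$. With $p$-quantities evaluated at $t_0$ and $q$-quantities at $t_1$, this gives

$$
I_h(t_\lambda)\ge S_p^{1-\lambda}S_q^\lambda\Big\{(1-\lambda)\frac{I_p}{S_p}+\lambda\frac{I_q}{S_q}\Big\}
=I_p^{1-\lambda}I_q^\lambda\,B_\lambda\Big(\frac{S_p/I_p}{S_q/I_q}\Big),
$$

where $B_\lambda(\rho)=\rho^{-\lambda}(1-\lambda+\lambda\rho)$. The function $B_\lambda$ is at least one everywhere and increases on $[1,\infty)$.

The set $G=\{t:S_q\le2\mathcal S_qI_q\}$ has $\int_GI_q\ge1/2$ by Markov's inequality. Put $\rho=\max\{1,S_p/(2\mathcal S_qI_p)\}$. For $t_1\in G$, the last factor in the display is at least $B_\lambda(\rho(t_0))^{1-\lambda}$. Applying (F1) in $t$ yields

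$$
\iint h\ge2^{-\lambda}\Big\{\int I_pB_\lambda(\rho)\,dt\Big\}^{1-\lambda}.
$$

Now $\int I_p=1$ and $0\le\{B_\lambda(\rho)-1\}/\lambda\to\rho-1-\log\rho$. So (4) and Fatou's lemma give

$$
\int I_p(\rho-1-\log\rho)\,dt\le\log2+\mathcal I/2 .
$$

Since $\rho-1-\log\rho\ge\rho/2-\log2$, we obtain $\mathcal S_p/(4\mathcal S_q)\le2\log2+\mathcal I/2$. This proves (3).

*Step 3.* For $\iota>0$, take $e^w=(\psi^2+\iota)/\mathbb E(\psi^2+\iota)$. Then $\mathcal I\le4\mathbb E|\nabla\psi|^2/\mathbb E(\psi^2+\iota)$ and $\mathbb E(ke^w)=\iint k\bar p\le\mathcal S_p$. Combine (3) with Step 1 and let $\iota\downarrow0$. ∎

### Linear factors

For nonzero vectors $a_1,\dots,a_J$, put $V_j=a_j^\top X$ and $T^r=V+E/r$. Define

$$
\Psi_f(r)=\mathbb E\operatorname{Var}(f\mid T^r),\qquad 
\Sigma_r=\mathbb E\operatorname{Cov}(X\mid T^r),
$$

$$
\sigma_j(r)^2=a_j^\top\Sigma_ra_j,\qquad 
\Gamma_r=\sum_j\frac{a_ja_j^\top}{\sigma_j(r)} .
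$$

The value $r=0$ means no observation.

The likelihood of $T^r$ is proportional to $e^{r\sum_jV_j}\mathbb I(V<T^r)$, so conditioning on $T^r$ preserves log-concavity. If $T'$ is a conditionally independent observation with rate $r'$, then the coordinatewise minimum $T^r\wedge T'$ is sufficient and is a version of $T^{r+r'}$. Hence $\Psi_f$ and $\sigma_j$ are nonincreasing in $r$.

**Lemma 2.** *Suppose the density of $X$, multiplied by $e^{|x|^2/2}$, is log-concave. Put $\alpha_*=\|\Gamma_0\|$. Then every measurable $f:\mathbb R^d\to[0,1]$ satisfies*

$$
\operatorname{Var}f\le C(1+\alpha_*)^2\log^2\{2d(1+\alpha_*)/\epsilon\}\,\Psi_f(1)+\epsilon .
$$

**Proof.** Replace $X$ by $(X+\iota Z)/\sqrt{1+\iota^2}$, where $Z$ is an independent standard normal vector. This preserves the hypothesis by (F1). The laws converge in total variation as $\iota\downarrow0$, and the covariances converge. We may thus assume that the density is $e^{-U}$, with $U$ smooth on $\mathbb R^d$ and $\nabla^2U\succeq I$.

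Let $g_r(t)=\mathbb E(f\mid T^r=t)$. It is continuous in $(r,t)$ for $t$ in the open set

$$
O=\{t:\text{some }x\text{ has }a_j^\top x<t_j\text{ for all }j\}.
$$

Let $F_j(z,t)$ and $p_j(z,t)$ be the distribution function and density of $V_j$ given $T^r=t$. Where $F_j>0$, put

$$
\Delta_j(z,t)=g_r(t)-\mathbb E(f\mid T^r=t,\,V_j\le z).
$$

For $z\le t_j$, the subtracted term is $g_r(t^{j\to z})$, where $t^{j\to z}$ is $t$ with its $j$th entry replaced by $z$. For $z>t_j$ we have $\Delta_j=0$. Define

$$
Q(r)=\sum_j\mathbb E\int F_j(z,T^r)\Delta_j(z,T^r)^2\,dz .
$$

*Step 1: $Q$ is small at some rate.* Write $T=T^r$, and let $T'$ have rate $r'$ as above. Then

$$
\Psi_f(r)-\Psi_f(r+r')=\mathbb E\{g_{r+r'}(T\wedge T')-g_r(T)\}^2 .
$$

Keep only the disjoint events on which $T'_j<T_j$ for exactly one $j$. The right side is then at least

$$
r'\sum_j\mathbb E\Big[e^{-r'\sum_i(T_i-V_i)}\int_{V_j}^{T_j}\{g_{r+r'}(T^{j\to z})-g_r(T)\}^2dz\Big].
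$$

Fatou's lemma gives $-\Psi_f'(r)\ge Q(r)$ wherever the derivative exists. Since $\Psi_f$ is nonnegative and nonincreasing, each $r>0$ has some $r_*\in[r,2r]$ with

$$
Q(r_*)\le\Psi_f(r)/r.\tag{5}
$$

*Step 2: a gradient formula.* Let $f_r(x)=\mathbb E\{g_r(T^r)\mid X=x\}$. Explicitly,

$$
f_r(x)=e^{r\sum_ja_j^\top x}\int_{\{t_j>a_j^\top x\ \forall j\}}g_r(t)\,r^Je^{-r\sum_jt_j}\,dt .
$$

This function is bounded and Lipschitz. Jensen's inequality gives $\mathbb E(f-f_r)^2\le\Psi_f(r)$.

Differentiate the prefactor and the $J$ faces of the orthant. The relative interior of each face lies in $O$, where $g_r$ is continuous. Regions swept by two faces contribute only at second order. Therefore

$$
\nabla f_r(x)=r\sum_ja_j\,\mathbb E\{\Delta_j(V_j,T^r)\mid X=x\}.\tag{6}
$$

*Step 3: duality.* Let $\mathcal Lh=\nabla U\cdot\nabla h-\operatorname{tr}\nabla^2h$. The functions $\mathcal Lh$ with $h\in C_c^\infty$ are dense among the mean-zero square-integrable functions (Cordero-Erausquelin, Fradelizi and Maurey, 2004). Take such an $h$ with $\mathbb E(\mathcal Lh)^2=1$. Bochner's formula gives

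$$
1=\mathbb E\|\nabla^2h\|_{\rm HS}^2+\mathbb E(\nabla h^\top\nabla^2U\,\nabla h)\ge\mathbb E\|\nabla^2h\|_{\rm HS}^2+\mathbb E|\nabla h|^2 .
$$

So the functions $\psi_j=a_j^\top\nabla h$ satisfy, for every $r\ge0$,

$$
\sum_j\frac{\mathbb E(\psi_j^2+|\nabla\psi_j|^2)}{\sigma_j(r)}\le\|\Gamma_r\|.\tag{7}
$$

Integration by parts and (6) give $\mathbb E(f_r\mathcal Lh)=r\sum_j\mathbb E(\Delta_j\psi_j)$. Here and below, $\Delta_j$, $F_j$ and $p_j$ are evaluated at $(V_j,T^r)$ inside expectations. Fix $0<\theta\le1/2$, and split each term according to whether $F_j\ge\theta$.

The kernel $k_j=(p_j/F_j)\mathbb I(F_j\ge\theta)$ has $\int k_j\,dz=\log(1/\theta)$. The pair $(X,T^r)$ satisfies the hypothesis of Lemma 1. By Cauchy–Schwarz, that lemma and (7),

$$
\begin{aligned}
\sum_j\mathbb E\{|\Delta_j\psi_j|\,\mathbb I(F_j\ge\theta)\}
&\le\Big\{\sum_j\mathbb E(\Delta_j^2F_j/p_j)\Big\}^{1/2}\Big\{\sum_j\mathbb E(k_j\psi_j^2)\Big\}^{1/2}\\
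&\le\{CQ(r)\|\Gamma_r\|\log(1/\theta)\}^{1/2}.
\end{aligned}
$$

For the other part, $F_j(V_j,T^r)$ is uniform and $|\Delta_j|\le1$. By (F1), $\sigma_j(0)\le|a_j|$, so $\sum_j\sigma_j(0)\le\operatorname{tr}\Gamma_0\le d\alpha_*$. Cauchy–Schwarz and (7) at $r=0$ give

$$
\sum_j\mathbb E\{|\Delta_j\psi_j|\,\mathbb I(F_j<\theta)\}\le\sqrt\theta\sum_j(\mathbb E\psi_j^2)^{1/2}\le\alpha_*\sqrt{d\theta}.
$$

Taking the supremum over $h$ bounds the standard deviation of $f_r$. Use this bound at the rate $r_*$ from (5), and add the error $f-f_{r_*}$. For every $r>0$ we obtain

$$
\operatorname{Var}f\le C\{1+r\|\Gamma_{2r}\|\log(1/\theta)\}\Psi_f(r)+C(r\alpha_*)^2d\theta.\tag{8}
$$

*Step 4: bounding $\Gamma_r$.* Put $Y(r)=1+r\|\Gamma_r\|$ and $L(r)=\log\{2d(1+r\alpha_*)\}$. Apply (8) to the clipped version of $V_j$, with $\theta=c/\{d(1+r\alpha_*)^2\}$ and $c$ small. This gives

$$
\sigma_j(0)^2\le CL(r)Y(2r)\sigma_j(r)^2\qquad\text{for every }j.
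$$

Substituting into the definition of $\Gamma_r$,

$$
Y(r)\le C(1+r\alpha_*)\{L(r)Y(2r)\}^{1/2}.\tag{9}
$$

We also need a crude growth bound, with constants $C',c'$ that may depend on the law of $X$ and on the $a_j$. The mutual information between $X$ and $T^r$ is the entropy of $rV+E$ minus that of $E$. It is therefore at most $C'+J\log(1+r)$. The conditional entropy of $X$ is at most $\frac12\log\det(2\pi e\Sigma_r)$. Since $\Sigma_r\preceq I$,

$$
\lambda_{\min}(\Sigma_r)\ge\det\Sigma_r\ge c'(1+r)^{-2J}.
$$

Thus $Y$ grows at most polynomially, and $2^{-i}\log Y(2^i)\to0$. Iterating (9) along $r=2,4,8,\dots$ gives

$$
Y(2)\le\prod_{i\ge0}\big\{C(1+2^{i+1}\alpha_*)L(2^{i+1})^{1/2}\big\}^{2^{-i}}\le C(1+\alpha_*)^2L(1).
$$

Finally, use (8) with $r=1$ and $\theta=c\epsilon/\{d(1+\alpha_*)^2\}$. ∎

The next lemma transfers results from linear to monotone factors.

**Lemma 3.** *Put $a_j=b_jm_j$ if $\tilde\varphi_j$ is nondecreasing and $a_j=-b_jm_j$ otherwise, omitting indices with $b_j=0$. Let $f$ take values in $[0,1]$. If the slopes are at most $b$ with error $\delta$, then $\Psi_f(1)\le\mathcal E(f)+\delta$. If they are at least $b$ with error $\delta$, then $\mathcal E(f)\le\Psi_f(1)+\delta$.*

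**Proof.** Replacing $\varphi$ by $\tilde\varphi$ changes the law of $(X,T)$ by at most $\delta$ in total variation. It therefore changes (2) by at most $\delta$.

Let $\chi$ be nondecreasing and 1-Lipschitz. Given $t=z+E_1$, output $\chi(t)$ with probability $\chi'(t)$. Otherwise output $\chi(t)$ plus a fresh standard exponential. The Laplace transform of the output is

$$
\int_z^\infty e^{z-t-\lambda\chi(t)}\,\frac{1+\lambda\chi'(t)}{1+\lambda}\,dt=\frac{e^{-\lambda\chi(z)}}{1+\lambda}.
$$

So $\chi(z)+E_1$ can be simulated from $z+E_1$ without knowing $z$. Such a randomization cannot lower the minimum in (2).

In the first case, $\tilde\varphi_j(m_j^\top x)=\chi_j(a_j^\top x)$ for such functions $\chi_j$. In the second, $a_j^\top x=\chi_j\{\tilde\varphi_j(m_j^\top x)\}$. Both claims follow. ∎

### Proof of Theorem 1

By Lemma 3, it suffices to show that $\operatorname{Var}f\le C(1+\alpha)^2\ell^6\Psi_f(1)+\epsilon$. Change coordinates so that $\Sigma=I$. Then $\alpha=\|\Gamma_0\|$.

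Observe $uX+W_u$ for $u\ge0$, where $W$ is an independent Brownian motion. Let $\pi_u$ be the conditional law of $X$ at time $u$. Let $A_u$ be its covariance and $\tilde X=X-\mathbb E_uX$. The density of $\pi_u$ times $e^{u|x|^2/2}$ is log-concave. The stochastic localization equations (Eldan, 2013; Lee and Vempala, 2024) are

$$
d\,\mathbb E_uf=\operatorname{Cov}_u(f,X)\cdot dB_u,\qquad dA_u=\sum_iH_i\,dB_{u,i}-A_u^2\,du,
$$

where $B$ is a Brownian motion and $H_i=\mathbb E_u(\tilde X_i\tilde X\tilde X^\top)$.

Let $\zeta$ be the first time that $\|A_u-I\|=1/2$. For a unit vector $e$, put $H=\sum_ie_iH_i$. Symmetry of third moments and (F4) give

$$
e^\top\sum_iH_i^2e=\|H\|_{\rm HS}^2=\operatorname{Cov}_u(e^\top\tilde X,\tilde X^\top H\tilde X)\le\{C\log(2d)\|A_u\|^3\}^{1/2}\|H\|_{\rm HS}.
$$

Hence $\sum_iH_i^2\preceq\nu I$ before $\zeta$, with $\nu=C\log(2d)$.

Let $\mathcal M$ be the martingale part of $A$, stopped at $\zeta$. By Itô's formula, $e^{-\lambda^2\nu u/2}\operatorname{tr}e^{\lambda\mathcal M_u}$ is a supermartingale for every real $\lambda$. Therefore

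$$
\Pr\Big(\sup_{u\le u_0}\|\mathcal M_u\|\ge\tfrac14\Big)\le2d\,e^{-1/(32\nu u_0)}.
$$

Take $u_0=c/\ell^2$ with $c$ small. The drift up to time $\zeta\wedge u_0$ has norm at most $1/4$, so $\Pr(\zeta\le u_0)\le\epsilon/4$.

Since $|\operatorname{Cov}_u(f,X)|^2\le\|A_u\|\operatorname{Var}_uf$,

$$
\operatorname{Var}f-\mathbb E\operatorname{Var}_{\zeta\wedge u_0}f=\mathbb E\int_0^{\zeta\wedge u_0}|\operatorname{Cov}_u(f,X)|^2du\le\tfrac32u_0\operatorname{Var}f\le\tfrac12\operatorname{Var}f .
$$

It follows that

$$
\operatorname{Var}f\le2\,\mathbb E\{\mathbb I(\zeta>u_0)\operatorname{Var}_{u_0}f\}+\epsilon/2 .
$$

On $\{\zeta>u_0\}$ we have $A_{u_0}\succeq I/2$. Apply Lemma 2 under $\pi_{u_0}$ to $\sqrt{u_0}X$, with vectors $a_j/\sqrt{u_0}$ and tolerance $\epsilon/4$. Its index satisfies $\alpha_*\le\sqrt2\alpha/u_0\le C\alpha\ell^2$, so its coefficient is at most $C(1+\alpha)^2\ell^6$. The conditional version of $\Psi_f(1)$ has expectation at most $\Psi_f(1)$, because further conditioning reduces expected variance. Taking expectations completes the proof. ∎

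### Proof of Theorem 2

Use the vectors $a_j$ of Lemma 3, so that $\Gamma_0=\Gamma$. Let $R=C\ell_0$ with $C$ large. We first show that

$$
\lambda_{\max}(\Sigma_{2r}\Gamma_r)\le7R/r\qquad(0<r\le1/2).\tag{10}
$$

Let $T'$ be a conditionally independent copy of $T^r$. Put

$$
e_j=V_j-\mathbb E(V_j\mid T^r),\qquad W_j=T'_j-\mathbb E(V_j\mid T^r),\qquad \rho_j=R\operatorname{Var}(V_j\mid T^r)^{1/2}.
$$

Let $\chi_j$ be clipping to $[-\rho_j,\rho_j]$ if $r\rho_j\le1$, and the identity otherwise. Estimate $e_j$ by

$$
\hat e_j=\chi_j(W_j)-\chi_j'(W_j)/r .
$$

Given $(X,T^r)$, the $\hat e_j$ are independent. Integration by parts shows that $\hat e_j$ has conditional mean $\chi_j(e_j)$. Its conditional variance is at most $2\rho_j^2+4\rho_j/r$ in the first case, and equals $r^{-2}$ in the second. Both are at most $6\rho_j/r$.

We have $\mathbb E\rho_j\le R\sigma_j(r)$. By (F2), the bias $\chi_j(e_j)-e_j$ has $L^2$ norm at most $Ce^{-cR}\sigma_j(r)$. Also $\sum_j\sigma_j(r)\le d\bar\alpha\le d\alpha$. So for all real $z_j$,

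$$
\begin{aligned}
\mathbb E\Big\{\sum_jz_j(\hat e_j-e_j)\Big\}^2
&\le\frac{6R}r\sum_jz_j^2\sigma_j(r)+Ce^{-cR}\Big\{\sum_j|z_j|\sigma_j(r)\Big\}^2\\
&\le\frac{7R}r\sum_jz_j^2\sigma_j(r).
\end{aligned}
$$

Take $z_j=a_j^\top x/\sigma_j(r)$. The left side is then the risk of an estimator of $x^\top\Gamma_rX$ based on $(T^r,T')$. Hence $\Gamma_r\Sigma_{2r}\Gamma_r\preceq(7R/r)\Gamma_r$, which is (10).

Let $\Theta_0=\max_{x\ne0}x^\top\Sigma x/x^\top\Sigma_1x$. Since $\Gamma_0\preceq\Gamma_{1/2}$, inequality (10) gives $\alpha\le14R\Theta_0$.

Next put $S(r)=\sum_j\sigma_j(r)$. Taking traces in (10) gives $\sum_j\sigma_j(2r)^2/\sigma_j(r)\le7Rd/r$. By Cauchy–Schwarz,

$$
\{2rS(2r)\}^2\le28Rd\cdot rS(r).
$$

Taking suprema over $0<r\le1/2$ shows that $\sup_{0<r\le1}rS(r)\le28Rd$. Therefore

$$
d\bar\alpha=S(0)\le\sqrt{\Theta_0}\,S(1)\le28Rd\sqrt{\Theta_0}.
$$

Let $f$ be the clipped version of a linear function attaining $\Theta_0$. Then $\operatorname{Var}f\ge c$ and $\Psi_f(1)\le1/\Theta_0$. The two lower bounds on $\Theta_0$ and Lemma 3 give the theorem. ∎

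### Proof of Theorem 3

Write $v_i=m_i^\top X$.

(a) Let $R=C_1[D+\log\{2d(1+\kappa)/\epsilon\}]$, where $C_1\ge2$. Define $\tilde\varphi_i^\pm$ to vanish at $\hat v_i$ and to have the derivative of $\varphi_i^\pm$ clipped in absolute value at $b_i=R\beta_is_i$. These $2N$ factors have index $\alpha=2R\kappa$.

On $K$, the two approximation errors for observation $i$ sum to at most $\frac12\beta_i(|v_i-\hat v_i|-Rs_i)_+^2$. By (F2) and $R-D\ge R/2$, we may take

$$
\delta\le Ce^{-cR}\sum_i\beta_is_i^2\le Cd\kappa e^{-cR}.
$$

Theorem 1 with tolerance $\epsilon/2$ has coefficient at most $C(1+\kappa)^2R^8$. Its product with $\delta$ is at most $\epsilon/2$ when $C_1$ is a large universal constant. This proves the inequality.

If $\xi''\ge\beta_i/\varrho$ on the intervals, then (F1) gives $\Sigma\preceq(\Lambda+\varrho^{-1}\sum_i\beta_im_im_i^\top)^{-1}$. Hence $\kappa\le\varrho$.

(b) Let $K'$ be the subset of $K$ on which $|v_i-\mathbb Ev_i|\le C_1\ell s_i$ for every $i$, and let $\pi'=\pi(\cdot\mid K')$. For any small universal $c_0$, fact (F2) gives $\pi(K')\ge1-c_0\epsilon$ once $C_1$ is large.

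Each $v_i$ has bounded kurtosis. So, for small $c_0$, this conditioning moves its mean by at most $s_i$ and leaves its standard deviation at least $s_i/2$. The pilot condition thus holds for $\pi'$ with $2D+2$ in place of $D$.

The intervals defining $K'$ contain the $\hat v_i$ and have length at most $2C_1$. Since $|(\log\xi'')'|\le1$, part (a) applies to $\pi'$ with $\varrho=e^{2C_1}$. Use it with tolerance $\epsilon/2$. Finally, (2) gives $\mathcal E_\pi(f)\ge\pi(K')\mathcal E_{\pi'}(f)$, and $\operatorname{Var}_\pi f\le\operatorname{Var}_{\pi'}f+1-\pi(K')$. ∎

### Proof of Corollary 1

Let $v_n=\operatorname{Var}_\pi(P^nf)$. Since $P^2\preceq P$, we have $v_n-v_{n+1}\ge\mathcal E(P^nf)$.

If $f$ takes values in $[0,1]$, then $\mathrm W(\Theta,\epsilon)$ gives $v_{n+1}-\epsilon\le(1-1/\Theta)(v_n-\epsilon)$. Taking $f$ to be the initial density divided by $H$ proves the $\chi^2$ bound.

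In the other two assertions, $\mathrm W(\Theta(\epsilon),\epsilon)$ holds for every $\epsilon$, with the decreasing function $\Theta(\epsilon)$ of the relevant theorem. Normalize so that $\mathbb Ef=0$ and $\mathbb Ef^4=1$. Then $\mathbb E(P^nf)^4\le1$.

Clipping $P^nf$ at $\pm R$ does not increase its Dirichlet form, and changes it by at most $1/R$ in $L^2$. Hence

$$
v_n\le2\Theta(\epsilon)\mathcal E(P^nf)+8R^2\epsilon+2/R^2 .
$$

When $v_n>0$, take $R^2=8/v_n$ and $\epsilon=v_n^2/256$. This gives $v_n\le4\Theta(v_n^2/256)(v_n-v_{n+1})$. By positivity of $P$, the asymptotic variance is at most

$$
4\sum_{n\ge0}v_n\le16\int_0^{v_0}\Theta(v^2/256)\,dv\le Cv_0\,\Theta(v_0^2/2).
$$

Since $v_0^{-2}=\operatorname{kurt}(f)$, this is the stated bound. For a stationary ergodic reversible chain, finite asymptotic variance implies the CLT (Kipnis and Varadhan, 1986). ∎

### Proof of Corollary 2

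The full sampler has Dirichlet form $\mathcal E(f)=\mathbb E\operatorname{Var}(f\mid\tau,T)$, which is the average of the conditional Dirichlet forms. The exact Gibbs sampler has Dirichlet form $\mathbb E\operatorname{Var}(f\mid\tau)$. Averaging the assumed inequalities gives

$$
\gamma\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid\tau)\le\Theta\,\mathcal E(f)+2\epsilon. \qquad ∎
$$
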